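\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sO}{\tilde{O}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rem}{\mathbin{\mathrm{rem}}}
\newcommand{\quo}{\mathbin{\mathrm{quo}}}

\title{Displacement structure: deterministic solvers for\\
rank-structured operators, and sharper cost bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khichane and Neiger solve linear systems and compute nullspaces for $m\times n$
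Toeplitz-like, Vandermonde-like and Cauchy-like matrices of displacement rank
$\alpha$, deterministically, in $O(\alpha^{\omega-1}\M(m+n)\log(m+n))$ field
operations. Here $\omega>2$ is a feasible exponent for matrix products and $\M$
is the cost of polynomial products. We improve both the cost and the scope of
this theorem. For invertible Sylvester and Stein operators built from companion
matrices of pairwise coprime polynomials, which cover these three structures,
we obtain $O(\alpha^{\omega}\M(\frac{m+n}{\alpha})\log\frac{m+n}{\alpha})$,
under assumptions on $\M$ that can be met over every field. For all invertible
operators whose two matrices are given recursively as block diagonal plus rank
$s$, a form which covers quasiseparable matrices, we obtain
$\sO((\alpha+s)^{\omega-1}(m+n))$, with the nullspace in factored form. The
previous bound for quasiseparable operators was $\sO((\alpha+s)^2s^\omega n)$,
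for invertible matrices. Both algorithms are deterministic, work over any
field, treat $\alpha$ right-hand sides at once, and return the determinant and
the inverse when these exist. Finally, over infinite fields and for
$18\le\alpha\le n$, computation trees that return a Toeplitz-like nullspace
basis, in full or as chains of shifted vectors, need
$\Omega(\alpha^{\omega_0-1}n)$ operations, where $\omega_0$ is the exponent of
matrix multiplication.
\end{abstract}

\noindent\textbf{Key words.} displacement rank, quasiseparable matrices, linear
systems, nullspace, determinant, deterministic algorithms, lower bounds

\smallskip
\noindent\textbf{MSC codes.} 68W30, 15B05, 68Q25, 68Q17

\section{Introduction}

Two kinds of structure allow a dense matrix to be stored and processed in
almost linear time. In the first, a simple linear operator sends the matrix to
one of low rank. In the second, the off-diagonal blocks have low rank. This
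article is about exact linear algebra for the first kind, and the matrices that
define the operator are allowed to be of the second kind.

\paragraph{The displacement structure.}
Let $\K$ be a field, $M\in\K^{m\times m}$ and $N\in\K^{n\times n}$. The
Sylvester and Stein operators of $(M,N)$ act on $\K^{m\times n}$ by
\[
 \phi(A)=MA-AN^\T \qquad\text{and}\qquad \phi(A)=A-MAN^\T .
\]
The first is invertible when $M$ and $N$ have no common eigenvalue, and the
second when no eigenvalue of $M$ is the inverse of an eigenvalue of $N$. In
that case $A$ is determined by a \emph{generator of length $\alpha$}, that is,
by matrices $G,H$ with $\alpha$ columns such that $\phi(A)=GH^\T$
\cite{KKM,Pan01}. We write $\phi'$ for the operator that suits $A^{-1}$, namely
$X\mapsto N^\T X-XM$ or $X\mapsto X-N^\T XM$.

Let $Z_n$ be the nilpotent $n\times n$ matrix with ones on the subdiagonal. The
Toeplitz-like, Vandermonde-like and Cauchy-like structures arise when each of
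$M,N$ is such a matrix or a diagonal matrix with distinct entries. We consider
two larger families.
\begin{itemize}
\item A matrix is of \emph{companion type} if it, or its transpose, is block
diagonal with the companion matrices of pairwise coprime monic polynomials as
blocks. This is the family of \cite{BJMS}.
\item For $s\ge1$, an $m\times m$ matrix is \emph{$s$-hierarchical} if
$m\le s$, or if it is $\diag(M_1,M_2)+UV^\T$ where $U,V\in\K^{m\times s}$ and
$M_1,M_2$ are $s$-hierarchical of sizes $\lfloor m/2\rfloor$ and
$\lceil m/2\rceil$. Such a matrix is always given by this recursive
description.
\end{itemize}
Every $t$-quasiseparable matrix, whose submatrices strictly above or below the
diagonal have rank at most $t$, is $2t$-hierarchical. The description can be
read off from the entries for band matrices, for diagonal and Jordan matrices
with any repetitions ($s=1$), and for block diagonal matrices with arbitrary
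companion blocks ($s=2$). Thus the second family accounts for Cauchy-like
matrices with repeated points, their confluent versions, and the tridiagonal
operators of Toeplitz-plus-Hankel-like matrices.

\paragraph{Problem and context.}
In both problems below, $\phi$ is invertible and $A\in\K^{m\times n}$ is given
by a generator of length $\alpha$. Nothing is assumed about the rank of $A$.

\begin{problem}[Systems and inversion]\label{pb:solve}
Given $v_1,\dots,v_\alpha\in\K^m$, find for each $i$ a solution of $Au=v_i$, or
report that there is none. If $m=n$, compute $\det A$; if moreover $A$ is
invertible, compute a $\phi'$-generator of $A^{-1}$ of length at most $\alpha$.
\end{problem}

\begin{problem}[Nullspace]\label{pb:null}
Compute the rank of $A$ and a compact description of a basis of $\ker A$.
\end{problem}

We count operations in $\K$. The exponent $\omega>2$ and the function $\M$
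measure matrix and polynomial multiplication, and $\sO$ hides logarithmic
factors; see Section~\ref{sec:notation}.

\paragraph{Solvers for operators of companion type.}
The divide and conquer method of Morf \cite{Morf} and of Bitmead and Anderson
\cite{BA}, with Kaltofen's random preconditioning \cite{Kal}, solves
Toeplitz-like systems in $\sO(\alpha^2n)$ operations. Bostan, Jeannerod and
Schost reached $\sO(\alpha^{\omega-1}n)$ \cite{BJS}. With Mouilleron, they then
gave Las Vegas algorithms for systems and inverses for all operators of
companion type \cite{BJMS}.

Deterministic algorithms with this exponent are recent. Jeannerod \cite{Jea}
inverts nonsingular Toeplitz-like matrices in $\sO(\alpha^{\omega-1}n)$
operations, by a reduction to block Toeplitz matrices. Khichane and Neiger
\cite[Thm.~1.1]{KN} allow any shape and rank. For the three classical
structures, they solve one system and compute a nullspace generator of length
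at most $\alpha+1$ in
\begin{equation}\label{eq:KN}
 O\bigl(\alpha^{\omega-1}(\M(m)\log m+\M(n)\log n)\bigr)
\end{equation}
operations. They leave three questions open: other operators, including
repeated points; a bound whose logarithmic factors depend only on
$(m+n)/\alpha$; and inverses and multiple right-hand sides.

\paragraph{Solvers for rank-structured operators.}
Displacement with respect to $s$-quasiseparable matrices was studied by De Sa,
Gu, Puttagunta, R\'e and Rudra. For an invertible $n\times n$ matrix, their
solver uses $\sO((\alpha+s)^2s^\omega n)$ operations \cite[Thm.~1.2]{DGPRR},
and $\sO((s^\omega+\alpha^2s^2)n)$ for triangular band operators
\cite[Thm.~1.1]{DGPRR}. We know of no better published bound for general
quasiseparable operators, even with randomization.

\paragraph{Main result.}
The following theorem answers the three questions of \cite{KN}.

\begin{theorem}\label{thm:main}
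Let $\K$ be any field, let $1\le\alpha\le\min(m,n)$, and let $\phi$ be an
invertible Sylvester or Stein operator of $(M,N)$. Under the assumptions on
$\M$ in Section~\ref{sec:notation}, Problems~\ref{pb:solve} and~\ref{pb:null}
can be solved deterministically within the following bounds.
\begin{enumerate}
\item[(i)] If $M$ and $N$ are of companion type, the cost is
\[
 O\Bigl(\alpha^{\omega}\,\M\Bigl(\frac{m+n}{\alpha}\Bigr)
 \log\Bigl(\frac{m+n}{\alpha}\Bigr)\Bigr).
\]
The nullspace basis $K\in\K^{n\times\rho}$ consists of at most $\alpha+1$
sequences $z_i,N^\T z_i,\dots,(N^\T)^{t_i-1}z_i$. The algorithm returns the
$z_i$, the $t_i$, and a generator of $K$ of length at most $\alpha+1$ for the
operator $K\mapsto K-N^\T KZ_\rho^\T$.
\item[(ii)] If $M$ and $N$ are $s$-hierarchical with $s\le m+n$, the cost is
\[
 \sO\bigl((\alpha+s)^{\omega-1}(m+n)\bigr).
\]
The nullspace basis is returned in a factored form, which can be multiplied by
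any $\alpha+s$ vectors within the same bound.
\end{enumerate}
\end{theorem}

Part (i) covers the operators and outputs of \cite[Thm.~1.1]{KN}; see
Remark~\ref{rem:format}. Its bound never exceeds \eqref{eq:KN} by more than a
constant factor. It is smaller by an unbounded factor when
$\alpha=(m+n)^{1-o(1)}$, and it becomes $O(n^\omega)$ when $\alpha=m=n$. Under
our assumptions on $\M$, the Las Vegas algorithms of \cite[Thm.~1]{BJMS} also
meet this bound for systems and inverses; that theorem does not cover nullspace
bases or determinants.

Part (ii) gains a factor $(\alpha+s)^{3-\omega}s^\omega$ over the general bound
of \cite{DGPRR}, up to logarithms, and it allows singular and rectangular
matrices. It shows that the deterministic bound $\sO(\alpha^{\omega-1}(m+n))$
holds for every invertible operator with $s\in O(\alpha)$.

We also prove that the exponent of $\alpha$ cannot be lowered for nullspaces.

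\begin{theorem}\label{thm:lower}
Let $\K$ be infinite, let $\omega_0$ be the exponent of matrix multiplication
over $\K$, and let $18\le\alpha\le n$. Consider an algebraic computation tree
which takes $G,H\in\K^{n\times\alpha}$ and returns a nullspace basis of the
matrix $A$ with $A-Z_nAZ_n^\T=GH^\T$. The basis may be given in full, or by
the first vectors and the lengths of sequences of iterates under $Z_n$ or
$Z_n^\T$. On some input, the tree performs at least $c\,\alpha^{\omega_0-1}n$
multiplications and divisions, where $c>0$ is an absolute constant.
\end{theorem}

Both our algorithm and that of \cite{KN} return bases in this form. Since every
$\omega>\omega_0$ is feasible, the upper and lower bounds agree up to a factor
$\alpha^{\varepsilon}\log^{O(1)}n$, for any fixed $\varepsilon>0$.

\paragraph{Overview of the approach.}
The algorithm of \cite{KN} solves two approximation problems of orders $m$ and
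$n$. For Toeplitz-like matrices, we first cut the shift matrices into
$O(\alpha)$ blocks of size about $(m+n)/\alpha$. One approximant basis, of
dimension $O(\alpha)$ and order $O((m+n)/\alpha)$, then gives solutions, the
nullspace and the determinant. The idea of passing to a block Toeplitz problem
is due to Jeannerod \cite{Jea}, for inversion. The nullspace comes out as
$O(\alpha)$ short chains, which we merge into at most $\alpha+1$ chains.

Other operators are reduced to this case, in the tradition of
\cite{Pan90,BJMS}. We compute a factorization
\[
 A=SA'T^\T ,
\]
where $S$ and $T$ have full column rank and $A'$ is structured with respect to
two block triangular matrices with few companion blocks on the diagonal. For
hierarchical operators, $S$ and $T$ are Krylov bases. They are too large to
write down, but we show that they factor along the hierarchy into Toeplitz-like
matrices. Up to a permutation of its columns, $A'$ is Toeplitz-like as well.
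Finding its generator amounts to solving a polynomial matrix equation
$PX+YR=C$, and the triangular shape of $P$ and $R$ makes this affordable.

\paragraph{Perspectives.}
We have not optimized the logarithmic factors in part (ii). Also,
Theorem~\ref{thm:lower} concerns nullspace bases only; whether a single system
can be solved with a smaller exponent remains open.

\paragraph{Outline.}
Section~\ref{sec:notation} sets up notation and states the results we import.
Section~\ref{sec:toeplitz} treats Toeplitz-like matrices, and
Section~\ref{sec:reduce} reduces the other operators to them.
Theorems~\ref{thm:main} and~\ref{thm:lower} are proved in
Sections~\ref{sec:main} and~\ref{sec:lower}.

\section{Notation}\label{sec:notation}

We fix multiplication algorithms such that polynomials of degree less than $d$
are multiplied in $\M(d)$ operations, and $k\times k$ matrices of such
polynomials in $O(k^\omega\M(d))$ operations, with $2<\omega\le3$. Real
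arguments of $\M$ are rounded up. Following \cite[Sec.~1.1]{NP}, we assume that
\[
 \M(d)/d \text{ is nondecreasing},\qquad \M(dd')\le\M(d)\M(d'),\qquad
 \M(d)\in O(d^{\omega-1-\varepsilon})\text{ for some }\varepsilon>0 .
\]
This is somewhat stronger than what is assumed in \cite{KN}. It holds over
every field for the quasi-linear multiplication of \cite{CK}, which is the one
used in all $\sO$ bounds. Put
\[
 \C(\beta,n)=\beta^\omega\M(d)\log(2d),\qquad d=1+\lfloor n/\beta\rfloor .
\]
Scaling $\beta$ or $n$ by a constant changes $\C$ by at most a constant factor.
Since $n\le\beta d$ and $\beta\M(\beta)\log(2\beta)\in O(\beta^\omega)$, we
have
\begin{equation}\label{eq:scalar}
 \beta\,\M(n+\beta)\log(n+\beta)\in O(\C(\beta,n)).
\end{equation}

We write $\quo$ and $\rem$ for quotient and remainder. For a polynomial vector
$p$ and an integer tuple $t$, the notation $\deg p<t$ means $\deg p_i<t_i$ for
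all $i$. We set $|t|=\sum_it_i$ and $x^t=\diag(x^{t_i})$. Column $j$ of a
matrix $X$ is $X_{*j}$, and $e_j$ is a unit vector. We freely use fast
polynomial arithmetic \cite[Chap.~9--11]{MCA} and fast Gaussian elimination
\cite{IMH}, as well as the following deterministic algorithms.

\begin{lemma}\label{lem:tools}\leavevmode
\begin{enumerate}
\item[(a)] Let $X,Y$ be polynomial matrices with $O(\beta)$ rows and columns.
If the rows of $X$ and the columns of $Y$ have nonnegative degree bounds of sum
$O(\beta d)$, then $XY$ costs $O(\beta^\omega\M(d))$ operations.
\item[(b)] Let $R\in\K[x]^{k\times e}$ have rank $e\ge k/2$, and let
$t\in\mathbb{N}^k$ bound its row degrees. In $O(\C(k,|t|))$ operations one
finds a basis $W$ of the left kernel of $R$ over $\K[x]$ such that the numbers
$t^*_j=\max_i(\deg W_{ji}+t_i)$ satisfy $|t^*|\le|t|$.
\item[(c)] Let $P\in\K[x]^{k\times k}$ be nonsingular, of degree at most
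$d\ge1$. In $\sO(k^\omega d)$ operations one finds its Hermite form. This is
the upper triangular basis of the column module of $P$ in which each diagonal
entry is monic and has larger degree than the other entries of its row.
\end{enumerate}
\end{lemma}

For (a), cut the rows of $X$ and the columns of $Y$ into $O(\beta)$ slices of
degree less than $d$, multiply, and recombine. Item (b) is the algorithm of
Zhou, Labahn and Storjohann, with the degree bound of \cite[Thm.~3.4]{ZLS} and
the cost analysis of \cite[Lem.~2.10]{NP}. Item (c) is due to Labahn, Neiger
and Zhou \cite{LNZ}.

A \emph{block shift} is a matrix $J=\diag(Z_{m_1},\dots,Z_{m_a})$. Given $J$,
we identify $v\in\K^m$ with the vector $v(x)\in\K[x]^a$ whose $i$th entry has
the $i$th block of $v$ as its coefficients. Then $J$ multiplies by $x$ and
truncates entry $i$ modulo $x^{m_i}$. For a matrix $G$ with $m$ rows, $G(x)$ is
defined column by column. Let $F,E\in\K^{m\times a}$ consist of the unit
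vectors at the first and at the last positions of the blocks, respectively, so
that
\[
 JJ^\T=I-FF^\T,\qquad J^\T J=I-EE^\T .
\]
For a second block shift $J'$, with block sizes $n_1,\dots,n_b$, we write $F'$
and $E'$. We let $\Pi$ be the permutation matrix that reverses each block of
$J'$. Thus $J'^\T\Pi=\Pi J'$ and $\Pi F'=E'$.

\section{Toeplitz-like matrices via one approximant basis}\label{sec:toeplitz}

This section proves the result on which all later reductions rest.

\begin{definition}
A \emph{Toeplitz generator of width $\beta$} for $B\in\K^{m\times n}$ consists
of block shifts $J,J'$ with at most $\beta$ blocks and matrices $G,H$ with at
most $\beta$ columns such that $B-JBJ'^\T=GH^\T$.

A \emph{chain basis} of a subspace $V$ of $\K^n=\K[x]_{<n}$ consists of
polynomials $a_1,\dots,a_\ell$ and positive integers $t_1,\dots,t_\ell$ such
that the polynomials $x^ka_i$, for $0\le k<t_i$, form a basis of $V$.
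\end{definition}

A Toeplitz generator of $B$ gives one of $B^\T$ by exchanging the two sides. If
the columns of $B$ are the vectors $J^kv_i$ for $1\le i\le\ell$ and
$0\le k<t_i$, grouped by $i$, and if $J'$ has block sizes $t_i$, then
\begin{equation}\label{eq:chain}
 B-JBJ'^\T=[v_1\ \cdots\ v_\ell]\,F'^\T .
\end{equation}

\begin{theorem}\label{thm:toeplitz}
Given a Toeplitz generator of width $\beta$ for $B\in\K^{m\times n}$, one can
do the following deterministically in $O(\C(\beta,m+n))$ operations:
\begin{itemize}
\item multiply $B$ by $O(\beta)$ vectors;
\item compute a chain basis of $\ker B$ with $O(\beta)$ chains;
\item compute $\det B$, if $m=n$;
\item for each of $O(\beta)$ vectors $v$, solve $Bu=v$ or detect inconsistency.
\end{itemize}
The solution returned is a linear function of $v$ on the column space of $B$.
\end{theorem}

\subsection{Short blocks and polynomial form}

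Put $d=1+\lfloor(m+n)/\beta\rfloor$. We first show that the block sizes can be
changed at the cost of a polynomial matrix product.

\begin{lemma}\label{lem:cut}
Let $J_1,J_1'$ be block shifts of sizes $m,n$ with $O(\beta)$ blocks. From a
Toeplitz generator of width $\beta$ for $B$, one computes a Toeplitz generator
of width $O(\beta)$ that uses $J_1,J_1'$ in $O(\beta^\omega\M(d))$ operations.
\end{lemma}

\begin{proof}
By transposition, it is enough to replace $J'$. We have
$B-JBJ_1'^\T=GH^\T+JB(J'-J_1')^\T$, and $J'-J_1'$ has $O(\beta)$ nonzero
entries. So we need the columns of $B$ at a given set of $O(\beta)$ indices.
Add to this set the first index of each block of $J'$ and all multiples of $d$
up to $n$. If $c$ is the first index of a block, then $Be_c=GH^\T e_c$. For any
other $c$ in the set, its predecessor $c'$ in the set lies in the same block,
$c-c'\le d$, and
\[
 Be_c=J^{c-c'}Be_{c'}+\sum_{0\le k<c-c'}J^kGH^\T e_{c-k}.
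\]
The sum is the truncation of $G(x)h_c$, where
$h_c=\sum_{0\le k<c-c'}H^\T e_{c-k}x^k$. Lemma~\ref{lem:tools}(a) gives all the
products $G(x)h_c$ at once. The recurrence then takes $O(\beta m)$ additions.
\end{proof}

From now on, assume that all blocks have size at most $d$. Say that $J$ and
$J'$ have $a$ and $b$ blocks, and that $G,H$ have $g$ columns, with
$a,b,g\in O(\beta)$. Let $\bar H=x^dH(1/x)^\T$. For $k\ge0$, the coefficient of
$x^{d+k}$ in $\bar Hu(x)$ is $H^\T(J'^\T)^ku$. Since
$B=\sum_kJ^kGH^\T(J'^\T)^k$, it follows that
\begin{equation}\label{eq:product}
 (Bu)(x)=G(x)\,\bigl(\bar Hu(x)\quo x^d\bigr),
 \quad\text{with entry $i$ truncated modulo }x^{m_i}.
\end{equation}
Set $\sigma=2d$, $D=\diag(x^{\sigma-m_i})$, and
\[
 \Phi=\begin{bmatrix} I_g & x^dI_g & 0 & -\bar H\\ 0 & DG(x) & I_a & 0\end{bmatrix}.
\]
Let $\mathcal W$ be the space of polynomial vectors $w=(r,c,z,u)$ with
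$\deg r<d$, $\deg c<d$, $\deg z_i<\sigma-m_i$ and $\deg u_j<n_j$. Let $\Lambda$
be the map $w\mapsto\Phi w\rem x^\sigma$ on $\mathcal W$.

\begin{lemma}\label{lem:embed}
For $v\in\K^m$, one has $\Lambda(w)=(0,Dv(x))$ if and only if
$r+x^dc=\bar Hu$, $z=0$ and $Bu=v$. If $m=n$, then $\det\Lambda=\det B$ for
explicit orderings of the monomial bases.
\end{lemma}

\begin{proof}
Order the coordinates of $\mathcal W$ as those of $r+x^dc$, then $z$, then $u$.
In the target, take first the top $g$ entries, then the coefficients of degree
less than $\sigma-m_i$ of each entry $g+i$, then the remaining coefficients.
Note that $\deg(\bar Hu)<\sigma$. By \eqref{eq:product}, the matrix of
$\Lambda$ has the form
\[
 \begin{bmatrix} I&0&-\mathcal H\\ 0&I&0\\ \mathcal G&0&0\end{bmatrix}
 \qquad\text{with }\mathcal G\mathcal H=B,
\]
where $\mathcal H$ is multiplication by $\bar H$. The vector $(0,Dv(x))$ has
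coordinates $(0,0,v)$. Both claims follow.
\end{proof}

\subsection{Kernel, solutions and determinant from approximants}

The next lemma uses the approximant basis algorithm of Beckermann and Labahn
\cite{BL94}, in the version of Giorgi, Jeannerod and Villard \cite{GJV}. We
recall its steps, since the determinant is read from them. For earlier links
between such bases and minors, see \cite{BL00}; for kernels and generalized
inverses of block Toeplitz matrices, see \cite{Adu}.

\begin{lemma}\label{lem:approx}
Let $\Phi\in\K[x]^{p\times q}$ with $\Phi(0)$ of rank $p$, let $\sigma\ge1$ and
$\nu\in\{0,\dots,\sigma\}^q$. Let $\Lambda$ be the map
$w\mapsto\Phi w\rem x^\sigma$ on $\mathcal W=\{w\in\K[x]^q:\deg w<\nu\}$. In
$O(q^\omega\M(\sigma)\log(2\sigma))$ operations, one can
\begin{enumerate}
\item[(a)] find $P\in\K[x]^{q\times q}$ and $\tau\in\mathbb Z^q$ such that the
vectors $x^kP_{*j}$, $0\le k<\tau_j$, form a basis of $\ker\Lambda$;
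\item[(b)] for each of $q$ vectors $w_0$ of degree less than $\sigma$, find
$w\in\mathcal W$ with $\Phi w\equiv\Phi w_0\bmod x^\sigma$, depending linearly
on $w_0$, or detect that there is none;
\item[(c)] compute $\det\Lambda$ in the monomial bases, if $|\nu|=p\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the monomials $x^ke_j$ by comparing the pairs $(k-\nu_j,j)$
lexicographically. For $0\le k\le\sigma$, we build a basis $P_k$ of the module
$\mathcal A_k=\{w:\Phi w\equiv0\bmod x^k\}$ whose column $j$ has leading term
$x^{\delta_{k,j}}e_j$, with coefficient $1$. Start from $P_0=I$.

Let $R_k$ be the constant term of $x^{-k}\Phi P_k$. It has rank $p$, because
$x^kI=P_kQ$ for a polynomial matrix $Q$, so that $\Phi(0)=R_kQ(0)$. Scan the
columns of $P_k$ by increasing leading monomial. Let $\mathcal I_k$ be the set
of the $p$ indices whose column in $R_k$ is independent of the earlier ones.
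From each other column of $P_k$, subtract the combination of earlier columns
indexed by $\mathcal I_k$ that cancels its column in $R_k$. Then multiply the
columns indexed by $\mathcal I_k$ by $x$. This gives $P_{k+1}=P_k\Xi_k$, where
$\Xi_k$ has degree at most $1$ and is a basis of $\{y:R_ky(0)=0\}$. Hence
$P_{k+1}$ is a basis of $\mathcal A_{k+1}$ of the required form. The exponent
$\delta_{k,j}$ increases by one for $j\in\mathcal I_k$ and is unchanged
otherwise.

The product $\Xi_k\cdots\Xi_{k+h-1}$ depends only on $\delta_k$ and on the
residual $x^{-k}\Phi P_k\rem x^h$. It is obtained from two recursive calls of
half the length and two products in degree $O(h)$: one updates the residual and
one multiplies the halves. Each leaf costs $O(q^\omega)$. So $P=P_\sigma$ and
all $R_k,\mathcal I_k$ are found within the bound, and $\deg P\le\sigma$.

Put $\tau=\nu-\delta_\sigma$. The leading monomials of the columns of $P$ lie
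in different rows and cannot cancel. Therefore, for every vector $y$ of Laurent
series in $1/x$,
\begin{equation}\label{eq:predict}
 \deg(Py)<\nu\iff\deg y<\tau .
\end{equation}
This proves (a).

For (b), write $P^{-1}w_0=y_++y_-$, with $y_+$ polynomial and $\deg y_-<0$. Let
$w=w_0-Py_+=Py_-$, so that $w-w_0\in\mathcal A_\sigma$. Suppose that a solution
$w'\in\mathcal W$ exists. Then $P^{-1}w'$ differs from $P^{-1}w_0$ by a
polynomial vector, so its part of negative degree is $y_-$. By
\eqref{eq:predict} we have $\deg(P^{-1}w')<\tau$, hence $\deg y_-<\tau$, hence
$w\in\mathcal W$. It thus suffices to compute $w$ and inspect its degrees. Now
$P=x^\nu\tilde P(1/x)x^{-\tau}$, where $\tilde P$ is polynomial and
$\tilde P(0)$ is unit triangular. Since $\tau\le\sigma$, the vector $y_+$
depends only on the first $2\sigma$ coefficients of $\tilde P^{-1}$. Newton
iteration and two products handle all $q$ vectors in $O(q^\omega\M(\sigma))$
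operations.

For (c), note that $|\delta_\sigma|=p\sigma$, so $|\tau|=0$. If $\tau\ne0$,
then $\det\Lambda=0$ by (a). If $\tau=0$, consider the vectors $P_ke_j$ for
$0\le k<\sigma$ and $j\in\mathcal I_k$. Their leading terms run exactly once
through the monomials of $\mathcal W$. They therefore form a basis of
$\mathcal W$, and up to a known permutation the change of basis is unit
triangular. Sort this basis by $k$ and the target monomials by degree. Since
$\Phi P_ke_j\equiv x^kR_ke_j\bmod x^{k+1}$, the matrix of $\Lambda$ becomes
block triangular, and its $k$th diagonal block consists of the columns
$\mathcal I_k$ of $R_k$. So $\det\Lambda$ is the product of $\sigma$
determinants of size $p$ and of the signs of known permutations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toeplitz}]
Use Lemma~\ref{lem:cut} to obtain blocks of size at most $d$. Products are then
given by \eqref{eq:product}. The matrix $\Phi$ of Lemma~\ref{lem:embed} has all
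columns of the identity among its columns, so Lemma~\ref{lem:approx} applies,
with $q\in O(\beta)$ and $\sigma=2d$. This gives $\det B$. To solve $Bu=v$,
take $w_0=(0,0,Dv(x),0)$; the two products in the proof of item (b) can treat
$O(\beta)$ such vectors together. Finally, $w\mapsto u$ is an isomorphism from
$\ker\Lambda$ onto $\ker B$. Along a chain $x^kP_{*j}$, $k<\tau_j$, each entry
$u_i$ keeps degree less than $n_i$. So the chain remains a chain when the
blocks of $u$ are concatenated into one polynomial.
\end{proof}

\subsection{Merging chains}

Cutting the blocks also cuts the chains of the nullspace. We now rejoin them.

\begin{proposition}\label{prop:merge}
From a chain basis of $V\subseteq\K[x]_{<n}$ with $\ell\in O(\beta)$ chains,
one computes a chain basis with $\ell^*=\dim V-\dim(V\cap xV)$ chains in
$O(\C(\beta,n))$ operations.
\end{proposition}

\begin{proof}
Let $a=[a_1\ \cdots\ a_\ell]$ and $t$ describe the given basis. On
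$\{q\in\K[x]^\ell:\deg q\le t\}$, the map $q\mapsto aq$ has image $V+xV$, of
dimension $|t|+\ell^*$. Its kernel thus has dimension $e=\ell-\ell^*$. By
\eqref{eq:chain} and Theorem~\ref{thm:toeplitz}, we can write down a $\K$-basis
of this kernel as the columns of a matrix $R\in\K[x]^{\ell\times e}$. If $e=0$
we are done.

No nonzero kernel vector satisfies $\deg q<t$. So the coefficients of $x^{t_i}$
in the rows $i$ of $R$ form a constant matrix of rank $e$, and $R$ has rank $e$
over $\K(x)$. Apply Lemma~\ref{lem:tools}(b) to
$\diag(R,I_{\max(\ell,\beta)})$ with the bounds $(t,0)$. This gives a basis
$W\in\K[x]^{\ell^*\times\ell}$ of the left kernel of $R$, with $|t^*|\le|t|$
and all $t_j^*\ge1$. Since $aR=0$, we have $a=a^*W$ for a polynomial row vector
$a^*$.

The map $q\mapsto Wq$ sends $\{\deg q<t\}$ into $\{\deg q^*<t^*\}$. It is
injective there, because $q\mapsto aq$ is. As $|t^*|\le|t|$, it is bijective.
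Hence $(a^*,t^*)$ is a chain basis of $V$. To find $a^*$, solve the $\ell^*$
systems $Wq=e_j$ with $\deg q<t$, and take $a_j^*=aq$. Both maps have the form
\eqref{eq:chain}, so Theorem~\ref{thm:toeplitz} applies.
\end{proof}

\section{Reducing other operators to the Toeplitz-like case}\label{sec:reduce}

We pass through the block triangular form known from Keller-Gehrig's work
\cite{KG}.

\begin{definition}
A matrix is \emph{polycyclic with $a$ blocks} if it is $J+UE^\T$, where $J$ is
a block shift with $a$ blocks and $U(x)\in\K[x]^{a\times a}$ is upper
triangular. For $a=1$ this is a companion matrix.
\end{definition}

\subsection{Polycyclic operators}

The first proof below is a polynomial version of recursive back substitution
for triangular Sylvester equations \cite{JK}. Kirrinnis \cite{Kir} used Krylov
forms to solve dense Sylvester equations.

\begin{proposition}\label{prop:poly}
Let $M=J+UE^\T$ and $N=J'+U'E'^\T$ be polycyclic with at most $\beta$ blocks.
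Let $\phi$ be invertible, and let $\phi(A)=GH^\T$ with length $\alpha\le\beta$.
In $O(\C(\beta,m+n))$ operations, one computes a Toeplitz generator of width
$O(\beta)$, with block shifts $J,J'$, for $A$ in the Stein case and for $A\Pi$
in the Sylvester case.
\end{proposition}

\begin{proof}
In the Stein case,
\[
 A-JAJ'^\T=GH^\T+U(E^\T AN^\T)+J(AE')U'^\T .
\]
In the Sylvester case, the matrix $W=JA-AJ'^\T$ equals
$GH^\T-U(E^\T A)+(AE')U'^\T$, and
\[
 A\Pi-J(A\Pi)J'^\T=(AE')F'^\T-W\Pi J'^\T .
\]
So it suffices to find $AE'$, together with $E^\T AN^\T$ or $E^\T A$
respectively.

\emph{A polynomial equation.} Define $\Psi(x)$ by $\Psi(x)v=v(x)$, and
$\Psi'(x)$ likewise for $J'$. Put $P=\diag(x^{m_i})-U(x)$ and
$Q=\diag(x^{n_j})-U'(x)$. Then $\Psi M=x\Psi-PE^\T$ and
$\Psi'N=x\Psi'-QE'^\T$. Let $A(x,y)=\Psi(x)A\Psi'(y)^\T$ and $Y=\Psi(x)AE'$.
Multiplying $\phi(A)=GH^\T$ by $\Psi(x)$ on the left and by $\Psi'(y)^\T$ on
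the right gives
\begin{align*}
 (x-y)A(x,y)-PE^\T A\Psi'(y)^\T+YQ(y)^\T&=G(x)H(y)^\T &&\text{(Sylvester)},\\
 (1-xy)A(x,y)+PE^\T AN^\T\Psi'(y)^\T+xYQ(y)^\T&=G(x)H(y)^\T &&\text{(Stein)}.
\end{align*}
In the first identity, set $y=x$. In the second, set $y=1/x$ and multiply on
the right by $\diag(x^{n_j-1})$. In both cases we obtain
\begin{equation}\label{eq:skew}
 PX+YR=C,
\end{equation}
where, respectively,
\begin{align*}
 X&=-E^\T A\Psi'^\T, & R&=Q^\T, & C&=G(x)H(x)^\T;\\
 X&=E^\T AN^\T\Pi\Psi'^\T, & R&=Q(1/x)^\T\diag(x^{n_j}), & C&=G(x)\,(\Pi H)(x)^\T .
\end{align*}
The coefficients of $X$ and $Y$ are the data we seek. The matrix $P$ is upper
triangular and $R$ is lower triangular. Row $i$ has degree at most $m_i$ in $P$
and less than $m_i$ in $Y$, and $\deg P_{ii}=m_i$. Column $j$ has degree at
most $n_j$ in both $X$ and $R$. The characteristic polynomials of $M$ and $N$
are $\prod P_{ii}$ and $\prod Q_{jj}$. Since $\phi$ is invertible, each
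$P_{ii}$ is therefore coprime to each $R_{jj}$. We compute $C$ by
Lemma~\ref{lem:tools}(a).

\emph{Solving it.} Increase $\beta$ to a power of two. Pad $P,R$ with identity
blocks and $X,Y,C$ with zeros so that all are $\beta\times\beta$; the new $m_i$
and $n_j$ are zero. A $1\times1$ instance of \eqref{eq:skew} has the unique
solution $Y=CR^{-1}\rem P$, $X=(C-YR)/P$ with $\deg Y<\deg P$. For a larger
instance, split all matrices into $2\times2$ blocks. With indices now referring
to these blocks, we have for $i,j\in\{1,2\}$
\[
 P_{ii}X_{ij}+Y_{ij}R_{jj}
 =C_{ij}-\sum_{k>i}P_{ik}X_{kj}-\sum_{k>j}Y_{ik}R_{kj}.
\]
Solve these four instances recursively, in the order $(2,2)$, $(1,2)$, $(2,1)$,
$(1,1)$.

\emph{Cost.} Put $d=1+\lfloor(m+n)/\beta\rfloor$. A call at depth $k$ concerns
an interval of rows and an interval of columns, each of length
$\gamma=\beta/2^k$. Let $\mu$ be the sum of the corresponding $m_i$ and $n_j$.
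By Lemma~\ref{lem:tools}(a), the products in this call cost
$O(\gamma^\omega\M(1+\lfloor\mu/\gamma\rfloor))$. The calls at depth $k$ form a
$2^k\times2^k$ array, which splits into $2^k$ cyclic diagonals. Along each
diagonal the values of $\mu$ sum to $m+n$, so the arguments of $\M$ sum to at
most $2^{k+1}d$. As $\M$ is superadditive, depth $k$ costs
\[
 O\bigl(2^k\gamma^\omega\M(2^{k+1}d)\bigr)
 \subseteq O\bigl(2^{-k\varepsilon}\beta^\omega\M(d)\bigr).
\]
These costs sum to $O(\beta^\omega\M(d))$. Grouped in the same way, the scalar
instances cost $O(\beta\M(m+n+\beta)\log(m+n+\beta))$, which is within the
bound by \eqref{eq:scalar}.
\end{proof}

\begin{lemma}\label{lem:inverse}
If $A$ is invertible in Proposition~\ref{prop:poly}, then a $\phi'$-generator
of $A^{-1}$ of length at most $\alpha$ can be computed within the same bound.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:toeplitz}, we can apply $A$, $A^{-1}$ and $A^{-\T}$ to
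$O(\beta)$ vectors. Let $X=\phi'(A^{-1})$. In the Sylvester case,
$X=-(A^{-1}G)(A^{-\T}H)^\T$. In the Stein case,
$XAN^\T=N^\T A^{-1}GH^\T$. Moreover $I=N^\T J'+E'L$ with $L=E'^\T-U'^\T J'$.
Hence
\[
 X=(N^\T A^{-1}G)(H^\T J'A^{-1})+(XAE')(LA^{-1}).
\]
This is a generator of length at most $2\beta$, which we can compute. The
matrices $X$ and $\phi(A)$ are the two Schur complements in
$\left[\begin{smallmatrix}A&M\\N^\T&A^{-1}\end{smallmatrix}\right]$, so they
have the same rank. Gaussian elimination thus reduces the length to at most
$\alpha$, in $O(\beta^\omega(1+n/\beta))$ operations.
\end{proof}

\subsection{Matrices of companion type}

Here the reduction is Chinese remaindering, as in \cite{BJMS}. For a monic
polynomial $p$ of degree $k$, let $C_p$ be its companion matrix, which
represents multiplication by $x$ modulo $p$. Let $\Upsilon_p$ be the matrix of
the bilinear form on $\K[x]_{<k}$ that sends $(u,v)$ to the coefficient of
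$x^{-1}$ in the expansion of $uv/p$ at infinity. It is a Hankel matrix with
ones on the antidiagonal and zeros above it. So $\Upsilon_p^{\pm1}$ is applied
in $O(\M(k))$ operations, and $\det\Upsilon_p=(-1)^{\lfloor k/2\rfloor}$. By
the definition of the form, $C_p^\T\Upsilon_p=\Upsilon_pC_p$.

\begin{lemma}\label{lem:crt}
Let $M\in\K^{m\times m}$ be of companion type, with characteristic polynomial
$f$. There is an invertible $S$ with $MS=SC_f$ such that $f$, $\det S$, and the
product of a vector by $S$, $S^{-1}$, $S^\T$ or $S^{-\T}$ each cost
$O(\M(m)\log(2m))$ operations.
\end{lemma}

\begin{proof}
Let $p_1,p_2,\dots$ be the polynomials defining $M$, and put
$\Upsilon=\diag(\Upsilon_{p_i})$. Let $W$ be the matrix of
$u\mapsto(u\rem p_i)_i$, and $L$ that of $(u_i)_i\mapsto\sum_iu_if/p_i$. Take
$S=W$ if $M=\diag(C_{p_i})$, and $S=\Upsilon W$ in the transposed case. Fast
Chinese remaindering computes $f$ and applies $W^{\pm1}$ and $L^{\pm1}$ within
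the bound. The transposes follow from $W^\T\Upsilon=\Upsilon_fL$, which
restates the identity $\sum_ivu_i/p_i=v\,(\sum_iu_if/p_i)/f$.

The polynomials $x^kp_1\cdots p_{i-1}$, for $k<\deg p_i$, form a unit
triangular basis in which $W$ is block triangular. So $\det W$ is the product
over $i$ of the resultants of $p_i$ and $p_1\cdots p_{i-1}\rem p_i$. These
remainders come from one descent of the subproduct tree, in which each node
stores the product of the leaves to its left modulo its own polynomial.
\end{proof}

\subsection{Hierarchical matrices}

A hierarchical matrix need not be similar to a polycyclic matrix with few
blocks, as the identity shows. We therefore restrict it to the Krylov space of
the generator. Neiger, Pernet and Villard \cite{NPV} compute Krylov bases of
dense matrices with Hermite forms and Storjohann's high-order lifting
\cite{Sto}. The next lemma uses these two tools as well, but it never forms the
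basis.

\begin{lemma}\label{lem:krylov}
Let $M=J+UV^\T\in\K^{m\times m}$, where the block shift $J$ has $O(\beta)$
blocks and $U,V$ have $O(\beta)$ columns. Let $G\in\K^{m\times g}$ with
$g\le\beta$. In $\sO(\beta^{\omega-1}(m+\beta))$ operations, one computes a
polycyclic $M'$ with at most $g$ blocks, a matrix $G'$, and a Toeplitz
generator of width $O(\beta)$ for a matrix $\Sigma$ of full column rank, such
that
\[
 M\Sigma=\Sigma M',\qquad G=\Sigma G'.
\]
\end{lemma}

\begin{proof}
Put $d=1+\lfloor m/\beta\rfloor$. After moving $O(\beta)$ entries of $J$ into
$UV^\T$, we may assume that its block sizes $m_i$ are at most $d$. Let
$\Gamma=[G\ \ U\ \ F]$. For $k\ge0$, the matrix $V^\T J^k\Gamma$ is the
coefficient of $x^{-k}$ in $V(1/x)^\T\Gamma(x)$, and it vanishes for $k\ge d$.
One product gives all these matrices.

\emph{Relations.} For $X\in\K^{m\times m}$, let $\mathcal R(X)$ be the module
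of polynomial vectors $p=\sum_kp_kx^k$ with $\sum_kX^k\Gamma p_k=0$.
Equivalently, $\Gamma p=(xI-X)\xi$ for some $\xi\in\K[x]^m$. Since $F(x)=I$,
the module $\mathcal R(J)$ has the basis
\[
 P_0=\begin{bmatrix}I&0&0\\0&I&0\\-G(x)&-U(x)&\diag(x^{m_i})\end{bmatrix}.
\]
Write $M=J+\Gamma L$ with $L=[0\ \ V\ \ 0]^\T$. The equation
$(xI-M)\xi=\Gamma p$ is equivalent to $(xI-J)\xi=\Gamma(p+L\xi)$. Hence
$\mathcal R(M)$ is generated by the columns of the polynomial matrix
\[
 P=\bigl(I-L(xI-J)^{-1}\Gamma\bigr)P_0
  =\Bigl(I-\sum_{0\le k<d}LJ^k\Gamma x^{-k-1}\Bigr)P_0 .
\]
It has degree at most $d$ and is computed by one product. It is nonsingular,
because $\mathcal R(M)$ has finite codimension over $\K$.

Compute the Hermite form of $P$ by Lemma~\ref{lem:tools}(c). Its leading
$g\times g$ block $Q$ is a basis of $\{p\in\K[x]^g:\sum_kM^kGp_k=0\}$. Put
$\kappa_j=\deg Q_{jj}$. The vectors with $\deg p<\kappa$ represent each class
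modulo $Q$ exactly once. So the matrix $\Sigma$ with columns $M^kG_{*j}$, for
$0\le k<\kappa_j$, grouped by $j$, has full column rank. Column $j$ of $Q$
expresses $M^{\kappa_j}G_{*j}$ in terms of the groups $i\le j$ of $\Sigma$. If
$\kappa_j>0$, this gives the last column of the corresponding block of a
polycyclic $M'$, and $G'_{*j}$ is a unit vector. If $\kappa_j=0$, it gives
$G'_{*j}$.

\emph{A generator of $\Sigma$.} Let $J'$ be the block shift of $M'$. From
$\Sigma=\Sigma F'F'^\T+M\Sigma J'^\T$ we get
\[
 \Sigma-J\Sigma J'^\T=(\Sigma F')F'^\T+U(V^\T\Sigma)J'^\T .
\]
The columns of $\Sigma F'$ are columns of $G$, so only $V^\T\Sigma$ is missing.
The series $y=\sum_kM^kGx^k$ satisfies $(I-xJ)y=G+xUV^\T y$. Therefore
\[
 V^\T y=D^{-1}C,\qquad D=I-xV^\T(I-xJ)^{-1}U,\qquad C=V^\T(I-xJ)^{-1}G .
\]
Both $D$ and $C$ are known, with $\deg D\le d$, $D(0)=I$ and $\deg C<d$. We
need column $j$ of $D^{-1}C$ modulo $x^{\kappa_j}$, where $|\kappa|\le m$.

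\emph{Lifting.} For a vector $c$ of degree less than $d$, put
\[
 \theta_k(c)=D\,(D^{-1}c\quo x^k)=x^{-k}\bigl(c-D\,(D^{-1}c\rem x^k)\bigr).
\]
This is again a polynomial vector of degree less than $d$, and
$\theta_k\theta_l=\theta_{k+l}$. It is determined by the coefficients of
degrees $k,\dots,k+d-1$ of $D^{-1}c$. For $k\ge d$, these involve only the
coefficients of degrees $k-d,\dots,k+d-1$ of $D^{-1}$, which are the
coefficients of $D^{-1}\theta_{k-d}(I)\rem x^{2d}$. So, given
$\theta_{k-d}(I)$, we can apply $\theta_k$ to $O(\beta)$ vectors in
$O(\beta^\omega\M(d))$ operations.

For $k=d,2d,4d,\dots$ below $m$, apply $\theta_k$ to $\theta_{k-d}(I)$, which
prepares the next round, and to all $\theta_{id}(C_{*j})$ with $id<k$ and
$id+k<\kappa_j$. After $O(\log(2\beta))$ rounds, we know all
$\theta_{id}(C_{*j})$ with $id<\kappa_j$. There are at most $g+m/d\le2\beta$ of
them. Multiplying them by $D^{-1}$ modulo $x^d$ gives $V^\T\Sigma$.
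\end{proof}

We now recurse on the low-rank decomposition, as is done for resolvents in
\cite{DGPRR}.

\begin{proposition}\label{prop:hier}
Let $M\in\K^{m\times m}$ be $s$-hierarchical, let $G\in\K^{m\times g}$ with
$g\ge1$, and let $\beta\ge g+s\lceil\log_2m\rceil$. In
$\sO(\beta^{\omega-1}(m+\beta))$ operations, one computes a polycyclic $M'$
with at most $g$ blocks, a matrix $G'$, and a factored form of a matrix $S$ of
full column rank, such that $MS=SM'$ and $G=SG'$. Within the same bound, one
can then
\begin{enumerate}
\item[(a)] solve $O(\beta)$ systems $Sy=v$, or detect their inconsistency;
\item[(b)] multiply $O(\beta)$ vectors by $S^\T$, by a fixed right inverse of
$S^\T$, or by a fixed basis matrix of $\ker S^\T$;
\item[(c)] compute $\det S$, if $S$ is square.
\end{enumerate}
\end{proposition}

\begin{proof}
If $m\le\beta$, expand $M$ into a dense matrix in $\sO(\beta^\omega)$
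operations. Write it as $Z_m+(M-Z_m)I$, apply Lemma~\ref{lem:krylov}, and take
$S=\Sigma$.

Otherwise $M=\diag(M_1,M_2)+UV^\T$. Recurse on $M_1$ and $M_2$, with the
corresponding rows of $[G\ \ U]$ and the same $\beta$. The hypothesis on
$\beta$ still holds, since $g$ grows by $s$ and $\lceil\log_2m\rceil$ drops by
at least one. We obtain $\hat S=\diag(S_1,S_2)$ and $\hat G,\hat U$ with
$[G\ \ U]=\hat S[\hat G\ \ \hat U]$. Compute $V^\T\hat S$ by (b). Then
\[
 M\hat S=\hat S\hat M,\qquad \hat M=\diag(M_1',M_2')+\hat U(V^\T\hat S).
\]
The matrix $\hat M$ is a block shift with at most $2\beta$ blocks plus an
explicit product of inner dimension at most $3\beta$. Apply
Lemma~\ref{lem:krylov} to $(\hat M,\hat G)$ to get $M',G',\Sigma$, and put
$S=\hat S\Sigma$. The factored form is the tree of the Toeplitz generators of
all the matrices $\Sigma$.

Items (a)--(c) follow by traversing this tree and applying
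Theorem~\ref{thm:toeplitz} to $\Sigma$ or $\Sigma^\T$ at each node. For (a),
every factor is injective, so the intermediate solutions are unique. For (c),
if $S$ is square then so is every factor. For (b), each $\Sigma^\T$ is
surjective, and its linear solver is a right inverse. The kernel is assembled
by the following rule: if $Y$ has a right inverse $Y^-$, and $K_X,K_Y$ are
kernel bases of $X,Y$, then
\begin{equation}\label{eq:kerprod}
 [\,K_Y\ \ \ Y^-K_X\,]\quad\text{is a kernel basis of }XY .
\end{equation}

The tree has depth $O(\log m)$. Every node other than the root has size at
least $\beta/2$, and the sizes at each depth sum to at most $m$. So each depth
costs $\sO(\beta^{\omega-1}(m+\beta))$, both in the construction and in
(a)--(c).
\end{proof}

\section{Deterministic solvers for systems and nullspaces}\label{sec:main}

We now combine the preceding tools to prove Theorem~\ref{thm:main}. Both parts
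use one observation. If $A=SA'T^\T$ with all three factors invertible, and if
$MS=SM'$ and $NT=TN'$, then
\begin{equation}\label{eq:transfer}
 \phi'(A^{-1})=T^{-\T}\,\phi'(A'^{-1})\,S^{-1},
\end{equation}
where the operator on the right is that of $(M',N')$.

\subsection{The companion case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The target cost is $O(\C(\alpha,m+n))$. Apply Lemma~\ref{lem:crt} to $M$ and to
$N^\T$, obtaining $MS=SC_f$ and $N^\T\Omega=\Omega C_h$. By \eqref{eq:scalar},
we can afford to apply $S$, $\Omega$, $\Upsilon_h$, their inverses and their
transposes to $O(\alpha)$ vectors. The matrix $B=S^{-1}A\Omega$ satisfies
\[
 C_fB-BC_h=G_1H_1^\T\qquad\text{or}\qquad B-C_fBC_h=G_1H_1^\T,
\]
with $G_1=S^{-1}G$ and $H_1=\Omega^\T H$. Hence $A'=B\Upsilon_h^{-1}$ has the
generator $(G_1,\Upsilon_h^{-1}H_1)$ for the operator of $(C_f,C_h)$.

\emph{Systems and inversion.} We have $A=SA'T^\T$ with
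$T^\T=\Upsilon_h\Omega^{-1}$, and $NT=TC_h$. Proposition~\ref{prop:poly},
Theorem~\ref{thm:toeplitz} and Lemma~\ref{lem:inverse} solve
Problem~\ref{pb:solve} for $A'$. Lemma~\ref{lem:crt} and \eqref{eq:transfer}
carry the answers over to $A$.

\emph{Nullspace.} In the Sylvester case $B=(A'\Pi)(\Pi\Upsilon_h)$, and in the
Stein case $B\Pi=A'(\Upsilon_h\Pi)$. In each product $XY$, the factor $X$ has a
known Toeplitz generator for $Z_m,Z_n$, and $Y$ is a Toeplitz matrix. Writing
$\Delta(X)=X-ZXZ^\T$ with shifts of the appropriate sizes, we have the usual
product rule
\[
 \Delta(XY)=\Delta(X)Y+ZXZ^\T\Delta(Y)-ZXe_ne_n^\T YZ^\T .
\]
As $\Delta(Y)$ has rank at most $2$, this yields a Toeplitz generator of width
$O(\alpha)$ for $B$ or $B\Pi$ within the bound. Note that $\Pi$ maps the chain
of $a$ of length $t$ onto the chain of $x^{n-t}a(1/x)$, in reverse order. So in
both cases Theorem~\ref{thm:toeplitz} gives a chain basis of $V=\ker B$.
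Proposition~\ref{prop:merge} turns it into a chain basis $(a_i,t_i)$ with
$\ell^*=\dim V-\dim(V\cap xV)$ chains.

We claim that $\ell^*\le\alpha+1$. In the Sylvester case, let $u\in V$ satisfy
$\deg u<n-1$ and $H_1^\T u=0$. Then $B(xu)=C_fBu=0$, so $xu\in V\cap xV$. In
the Stein case, take an element of $V$ of the form $xu$ with $H_1^\T u=0$. Then
$Bu=C_fB(xu)=0$, so again $xu\in V\cap xV$. Each time we imposed $\alpha+1$
linear conditions on an element of $V$, which proves the claim.

Put $z_i=\Omega a_i$. For $k<t_i$ we have $(N^\T)^kz_i=\Omega(x^ka_i)$. These
vectors form a basis $K$ of $\ker A$, and $A$ has rank $n-\rho$ with
$\rho=|t|$. The matrix $K-N^\T KZ_\rho^\T$ vanishes outside the first column of
each sequence. For sequence $i$, that column is
$\Omega((a_i-x^{t_{i-1}}a_{i-1})\rem h)$, with $a_0=0$ and $t_0=0$. This is the
required generator.
\end{proof}

\begin{remark}\label{rem:format}
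For Cauchy-like matrices $N$ is diagonal, so the generator of $K$ is
Vandermonde-like. For Toeplitz-like and Vandermonde-like matrices $N=Z_n$ and
$\Omega=\Pi$. Listing each sequence backwards then gives a chain basis of
$\ker A$, and hence a Toeplitz-like generator of length at most $\alpha+1$.
These are the output formats of \cite[Thm.~1.1]{KN}.
\end{remark}

\subsection{The hierarchical case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $\beta=\alpha+s\lceil\log_2(m+n)\rceil$. Apply Proposition~\ref{prop:hier}
to $(M,G)$ and to $(N,H)$. We get polycyclic $M',N'$ with at most $\alpha$
blocks, and $S,T$ of full column rank, such that
\[
 MS=SM',\qquad G=SG',\qquad NT=TN',\qquad H=TH'.
\]
The eigenvalues of $M'$ and $N'$ are among those of $M$ and $N$, respectively.
So the operator of $(M',N')$ is invertible, and $(G',H')$ is the generator of a
unique matrix $A'$. The four identities give $\phi(SA'T^\T)=GH^\T$, and thus
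$A=SA'T^\T$. By Proposition~\ref{prop:poly}, we can apply
Theorem~\ref{thm:toeplitz} to $A'$, up to a permutation of its columns.

To solve $Au=v$, solve in turn $Sy=v$, $A'u'=y$ and $T^\T u=u'$. The first
system has at most one solution, and the last one always has a solution. So the
procedure fails only if $Au=v$ is inconsistent.

The matrices $A$ and $A'$ have the same rank, and $\ker A=\ker(A'T^\T)$. By
\eqref{eq:kerprod}, a basis of this space consists of a basis of $\ker T^\T$
and of the image of a basis of $\ker A'$ under a right inverse of $T^\T$. This
is the factored form that we return. It is multiplied by $O(\beta)$ vectors
using Proposition~\ref{prop:hier}(b), \eqref{eq:chain} and
Theorem~\ref{thm:toeplitz}.

Suppose that $m=n$. If $S$ or $T$ is not square, then $\det A=0$. Otherwise
$\det A=\det S\det A'\det T$. If this is nonzero, Lemma~\ref{lem:inverse} and
\eqref{eq:transfer} give a generator of $A^{-1}$.

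Each step costs $\sO(\beta^{\omega-1}(m+n+\beta))$. This is
$\sO((\alpha+s)^{\omega-1}(m+n))$, because $\alpha,s\le m+n$.
\end{proof}

\begin{remark}
The output format of part (i) cannot be kept in part (ii). For $N=I$, the
matrix $K-N^\T KZ_\rho^\T=K(I-Z_\rho^\T)$ has rank $\rho$ for every basis $K$.
\end{remark}

\section{A lower bound for nullspaces}\label{sec:lower}

B\"urgisser, Karpinski and Lickteig \cite{BKL} showed that dense kernels are as
hard to compute as matrix products. We adapt their method, which rests on
Strassen's second-order expansion \cite{Str}, to matrices over
$\K[x]/(x^d)$. We then use Sch\"onhage's asymptotic sum inequality \cite{Sch},
in the following form: if $k$ independent products of $h\times h$ matrices have
tensor rank at most $r$, then $kh^{\omega_0}\le r$. Computation trees use
constants from $\K$, the four field operations, and tests for zero
\cite[Chap.~4]{BCS}.

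\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $h=\lfloor(\alpha-3)/15\rfloor$, $b=3h$ and $d=\lfloor n/(3b)\rfloor$. Then
$h\ge\alpha/32$ and $d\ge n/(18h)$. Let $\mathcal D=\K[x]/(x^d)$.

\emph{The instances.} For $X,Y\in\mathcal D^{b\times b}$, let $A$ be the
$n\times n$ matrix of the map
\[
 (c,q,r,w)\longmapsto(0,\ q-Yc,\ r-Xq,\ w)
 \quad\text{on}\quad\K^b\times\mathcal D^b\times\mathcal D^b\times\K^{n-b-2bd}.
\]
It is an array of Toeplitz blocks, with at most $2b+2$ block rows and $3b+1$
block columns. So $A-Z_nAZ_n^\T$ vanishes outside the first rows and first
columns of the blocks. This gives a generator of length at most
$5b+3\le\alpha$, which we pad with zero columns. Its entries are affine
functions of the coordinates of $X$ and $Y$. Every basis of $\ker A$ has the
block rows $(C,YC,XYC,0)$ for some invertible $C\in\K^{b\times b}$.

\emph{The generic path.} Since $\K$ is infinite, all pairs $(X,Y)$ in a
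nonempty Zariski open set follow the same path in the tree. The values on this
path are rational functions of $(X,Y)$. Let $L$ be the number of
multiplications and divisions on it. In the allowed output formats, every entry
of the basis is zero or one of these values. Let $C$ and $R$ be the first and
third block rows of the basis. Then $R=XYC$ as an identity of rational
functions.

Choose $(X_0,Y_0)$ in the open set with both matrices invertible over
$\mathcal D$, and let $C_0$ be the value of $C$ there. Substitute
\[
 X=X_0(I+\zeta),\qquad Y=(I-\zeta)Y_0 ,
\]
where $\zeta\in\mathcal D^{b\times b}$ has indeterminate coordinates. No
divisor on the path vanishes at $\zeta=0$, so every value becomes a power
series in these coordinates. Write $u_i$ for the homogeneous part of degree $i$
of a series $u$. Then
\[
 (uv)_2=u_0v_2+u_2v_0+u_1v_1,\qquad
 (u/v)_2=\bigl(u_2-(u/v)_0v_2-(u/v)_1v_1\bigr)/v_0 .
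\]
The inputs have no quadratic part. By induction, the quadratic parts of all
values lie in the span of $L$ products of two linear forms. Now
\[
 Y_0C-X_0^{-1}R=\zeta^2Y_0C ,
\]
and the quadratic part of the right-hand side is $\zeta^2Y_0C_0$. Since
$Y_0C_0$ is invertible, all coordinates of $\zeta^2$ lie in that span.

\emph{Independent products.} Put $k=\lceil d/2\rceil$ and specialize
\[
 \zeta=\begin{bmatrix}0&\zeta'&0\\0&0&\zeta''\\0&0&0\end{bmatrix},
\]
where $\zeta',\zeta''$ are $h\times h$ matrices of degree less than $k$. As
$2k-2<d$, the matrix $\zeta^2$ contains the full product $\zeta'\zeta''$.
Keeping the bilinear part of each of the $L$ products shows that this
polynomial matrix product has tensor rank at most $2L$. By interpolation and
evaluation at $k$ points of $\K$, the same holds for $k$ independent products
of $h\times h$ matrices. Hence
\[
 2L\ \ge\ kh^{\omega_0}\ \ge\ \frac{n\,h^{\omega_0-1}}{36}
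 \ \ge\ \frac{\alpha^{\omega_0-1}n}{36\cdot32^2}.\qedhere
\]
\end{proof}

\end{document}
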